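\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dna}{\delta^{\mathrm{na}}}
\newcommand{\dad}{\delta^{\mathrm{ad}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\mc}{\mathrm{maxcut}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\post}{\mathrm{post}}
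\newcommand{\avg}[1]{\langle #1\rangle}

\title{The Complexity of Numerical Composition of Differential Privacy\\ without a Worst-Case Pair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Numerical accountants compose $k$ differentially private (DP) algorithms up to error $\eta$ in time polynomial in $k/\eta$. Their answer is tight when each algorithm has one worst-case pair of inputs, and in general it is only an upper bound. We study the cost of computing the tight answer, up to additive error $\eta$ in $\delta$, for finite mechanisms given as explicit tables.

When the inputs are fixed in advance and $\eps$ is constant, we give an algorithm whose running time is $\exp(\eta^{-1/2}\,\mathrm{polylog}(k/\eta))$ times a polynomial in the size of the tables. Under the Exponential Time Hypothesis, the power $\eta^{-1/2}$ is optimal, even for one pure DP mechanism composed with itself. Inverse polynomial error is NP-hard already for adding i.i.d.\ noise from a given distribution to $k$ counts.

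When the inputs are chosen adaptively, time polynomial in $k/\eta$ is enough. We prove, with no complexity assumption, that deterministic algorithms need a fixed positive power of $k/\eta$. The corresponding threshold problem for self-composition is EXP-complete for binary $k$ and PSPACE-complete for unary $k$. Finally, a summary of a mechanism which determines $\delta(0)$ up to error $\eta$ after one composition requires $2^{\Theta(\eta^{-1/2})}$ bits in the worst case.
\end{abstract}

\tableofcontents

\section{Introduction}

Differential privacy (DP)~\cite{DMNS06} limits what the output of an algorithm can reveal about any one user.

\begin{definition}[$(\eps,\delta)$-DP]
An algorithm $\cM$ is $(\eps,\delta)$-DP if $\Pr[\cM(D)\in S]\le e^\eps\Pr[\cM(D')\in S]+\delta$ for all events $S$, whenever $D'$ is obtained from $D$ by adding or removing one user. The least such $\delta$, as a function of $\eps$, is the \emph{privacy curve} of $\cM$.
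\end{definition}

Most applications run many algorithms on the same data, so one needs the privacy curve of their \emph{composition}. If all we know is that the $i$-th of $k$ algorithms is $(\eps_i,\delta_i)$-DP, the complexity of this task is understood. Advanced composition~\cite{DRV10} gives an upper bound, and~\cite{KOV15} gives the optimal bound for equal parameters. For unequal parameters, Murtagh and Vadhan~\cite{MV16} showed that the optimal bound is \#P-complete to compute, but can be approximated in polynomial time.

\paragraph{Numerical accountants} Better bounds come from composing entire privacy curves. This amounts to adding independent \emph{privacy loss random variables} (PRVs), which can be done numerically~\cite{MM18,KJH20}. Gopi, Lee and Wutschitz~\cite{GLW21} showed that, when the total privacy loss is bounded, errors $\eps_{\mathrm{error}}$ in $\eps$ and $\delta_{\mathrm{error}}$ in $\delta$ can be reached in time
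\begin{equation}\label{eqn:glw}
\tilde O\left(\frac{k^{1.5}\sqrt{\log(1/\delta_{\mathrm{error}})}}{\eps_{\mathrm{error}}}\right).
\end{equation}
For self-composition $k^{1.5}$ becomes $\sqrt k$. These factors were reduced to $k$ and $\mathrm{polylog}(k)$ for a broad class of mechanisms in~\cite{GKKM22}. Fast algorithms are also known for random allocation~\cite{FS26}, and for relative approximation of the total variation distance between two product distributions~\cite{ABG26}.

\paragraph{Worst-case pairs} All of these algorithms take \emph{one} pair of distributions for each step. A mechanism has many pairs, one for each contribution that the user might make. Accountants first replace them by a single dominating pair~\cite{DRS22,ZDW22}. The result is optimal among bounds which use only the privacy curve of each step. It is the true answer if one input is the worst at every $\eps$, as for the Gaussian mechanism.

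Important mechanisms have no such input. Dong, Durfee and Rogers~\cite{DDR20} showed that exponential mechanisms compose better than their pure DP parameter suggests, and that their adaptive and non-adaptive compositions differ. Lebeda, Regehr, Kamath and Steinke~\cite{LRKS24} found a similar problem for sampling without replacement under the substitution relation. There the numerical accountant does not in general beat the R\'enyi accountant (see also~\cite{Bok26}). For optimized noise distributions which are not monotone~\cite{AAC+22}, the largest shift need not be the worst. This raises a basic question: can the \emph{true} privacy curve of a composition be computed in time anything like~\eqref{eqn:glw}?

\paragraph{Known hardness results} The hardness result of~\cite{MV16} concerns one pair per step, and disappears at inverse polynomial error. Verifying the privacy of a \emph{program} is hard~\cite{GNP20,BGG22}, but there a single run of the program is already hard to analyze. We consider memoryless mechanisms whose output probabilities are listed in a table. The privacy of one step can be read off, so any hardness comes from composition.

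\subsection{Our Contributions}

Let $n$ be the number of bits in the tables. We write $\dna$ for the true privacy curve of the composition when the user's $k$ contributions are fixed in advance. We write $\dad$ when they may depend on earlier outputs, as gradients do. Errors are additive in $\delta$. Our first result shows that the answer to the question above is negative for $\dna$, under standard assumptions.

\begin{theorem}[Informal version of Theorems~\ref{thm:upper} and~\ref{thm:na}]
For constant $\eps$, one can compute $\dna(\eps)$ up to error $\eta$ in time
\[
\poly(n)\cdot\exp\left(\eta^{-1/2}\,\mathrm{polylog}(k/\eta)\right).
\]
Unless $\mathrm{P}=\mathrm{NP}$, time $\poly(n,k,1/\eta)$ is impossible. Under the Exponential Time Hypothesis (ETH), so is time $\poly(n,k)\exp(\eta^{-1/2}/\log^C(1/\eta))$ for some constant $C$. Both lower bounds hold at $\eps=0$ for one pure DP mechanism composed with itself $k=O(1/\eta)$ times.
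\end{theorem}

The lower bounds extend to every fixed $\eps>0$ if one randomized response is added to the composition. NP-hardness at $\eps=0$ holds even for the mechanism which adds i.i.d.\ noise, drawn from a given distribution, to $k$ counts (Corollary~\ref{cor:noise}).

Adaptivity makes approximation easier, because it allows backward induction. But the cost of that induction cannot be avoided.

\begin{theorem}[Informal version of Proposition~\ref{prop:recursion} and Theorem~\ref{thm:ad}]
One can compute $\dad(\eps)$ up to error $\eta$ in time $\poly(n,k,1/\eta)$. There is a constant $c>0$ such that no deterministic algorithm does so in time $(k/\eta)^c\,\poly(n)$, even for self-composition at $\eps=0$. Comparing $\dad(0)$ with a threshold is EXP-complete if $k$ is given in binary, and PSPACE-complete if $k$ is given in unary.
\end{theorem}

This lower bound is unconditional. It does not come from the cost of reading the input or writing the output, since both have size $\mathrm{polylog}(k/\eta)$ in our instances. We know of no earlier bound of this kind for privacy accounting.

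One might still hope for a richer notion of privacy, with a short description, which loses almost nothing under composition. This too is impossible, whatever the computing power.

\begin{theorem}[Informal version of Theorem~\ref{thm:labels}]
To label every finite mechanism so that two labels determine $\dna(0)$ of the composition up to error $\eta$, labels of $2^{\Theta(\eta^{-1/2})}$ bits are necessary and sufficient.
\end{theorem}

These are worst-case results. The hard mechanisms are built for the purpose, and we make no hardness claim for DP-SGD or for the exponential mechanism. We also do not determine the best constant $c$.

\paragraph{Our Techniques} After an exponential tilt, $1-\delta(\eps)$ is the integral of a fixed positive kernel against a convolution. The adversary wants to \emph{minimize} this integral. Following Li and Deshpande~\cite{LD11}, our algorithm replaces the kernel by a sum of exponentials and runs a dynamic program on characteristic functions (used for accounting in~\cite{ZDW22}). The time is exponential in the number of frequencies, and a Fourier series needs about $1/\eta$ of them to resolve the kink of the kernel. We split the kernel into positive pieces at different scales and wrap the fine pieces around very short circles. As in the Count-Min sketch~\cite{CM05}, wrapping can only increase the integral. So it has to be accurate only at the minimizer, and about $\eta^{-1/2}$ frequencies are enough.

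For the matching lower bound, we use a mechanism whose loss is nonzero with probability $O(1/k)$. To second order, the privacy of the composition is a difference of two quadratic forms. The even parts of the tilted PRVs force the adversary to spread its steps evenly over the vertices of a graph. The odd parts pay it the size of a cut.

For adaptive composition, we use the accumulated privacy loss as the memory of a computer. Games on a binary counter are known to be hard~\cite{JSL08,HK15}, and we borrow from this area the idea of challenging a player's claims about the counter. Three further difficulties arise. A mechanism has no control states, so we enforce the rules by rare random audits. The gap must survive exponentially many random steps, so we start from the interactive proofs of Goldwasser, Kalai and Rothblum~\cite{GKR15}. Finally, the payoff is fixed by the definition of DP. We place a cosine below the kernel, touching it at two points, and make the integral of the cosine independent of the strategy. The adversary attains the resulting bound exactly when it can steer the loss to those two points.

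\section{DP Preliminaries}

For distributions $P,Q$ on a finite set, let $Y=\log(Q(\omega)/P(\omega))$ with $\omega\sim Q$ be the PRV. It may equal $+\infty$. In the notation of~\cite{GLW21}, the privacy curve of the pair is
\begin{equation}\label{eqn:curve}
\delta(P\|Q)(\eps)=\sup_S\,\bigl(Q(S)-e^\eps P(S)\bigr)=1-\sum_\omega\min\{Q(\omega),e^\eps P(\omega)\}=1-\E\min\{1,e^{\eps-Y}\}.
\end{equation}

\begin{definition}[Mechanisms and their composition]
A \emph{mechanism} is a finite list of pairs $(P_a,Q_a)$ of distributions on a finite set, indexed by \emph{inputs} $a$. Given mechanisms $\cM_1,\dots,\cM_k$, a \emph{strategy} chooses the input $a_i$ of $\cM_i$ as a function of the outputs $\omega_1,\dots,\omega_{i-1}$. Its privacy curve is that of the two transcript distributions $\prod_iP_{i,a_i}(\omega_i)$ and $\prod_iQ_{i,a_i}(\omega_i)$. A \emph{record} $\ba=(a_1,\dots,a_k)$ is a strategy which ignores the outputs. We let $\dad(\eps)$ be the maximum of the curve over strategies, and $\dna(\eps)$ the maximum over records.
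\end{definition}

Here $Q_a$ is the output distribution when the user contributes $a$, and $P_a$ is the output distribution without the user. Algorithms receive all probabilities, and $\eps$, as rational numbers with $n$ bits in total. For self-composition the table is given once.

\begin{remark}
The curve for both adding and removing a user is the larger of two curves, the second with every $P_a$ and $Q_a$ exchanged. So our algorithms should be run twice. At $\eps=0$ the two curves agree and equal the total variation distance. The last expression in~\eqref{eqn:curve} is $1$-Lipschitz in $\eps$. Hence the guarantee in~\eqref{eqn:glw} gives additive error $\eps_{\mathrm{error}}+\delta_{\mathrm{error}}$, and our lower bounds apply to that form of guarantee too.
\end{remark}

The following is standard backward induction. For exponential mechanisms the recursion appears in~\cite{DDR20}.

\begin{proposition}\label{prop:recursion}
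One can compute $\dad(\eps)$ up to error $\eta$ in time $\poly(n,k,1/\eta)$. One can compute $\dad(0)$ exactly in space $\poly(n,k)$, and also in time $(k+1)^{O(n)}$.
\end{proposition}
\begin{proof}
The loss of a transcript is the sum of the losses of its steps. Let $Y_{i,a}$ be the PRV of input $a$ of $\cM_i$. By~\eqref{eqn:curve}, $1-\dad(\eps)=V_0(\eps)$, where
\[
V_k(x)=\min\{1,e^x\},\qquad V_{i-1}(x)=\min_a\E\,V_i(x-Y_{i,a}),\qquad V_i(-\infty)=0.
\]
Every $V_i$ is $1$-Lipschitz. So rounding the finite losses to multiples of $\eta/(2k)$ changes $V_0$ by at most $\eta/2$. Finite losses have size $O(n)$, so only $O(nk^2/\eta)$ arguments occur at each step. For the exact value, all numbers are rationals with $\poly(n,k)$ bits. Depth-first evaluation gives the space bound. The argument of $V_i$ is determined by how often each of at most $n$ loss values has occurred, which gives the time bound.
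\end{proof}

\section{Tilted Privacy Loss Random Variables}

\begin{definition}[Tilted PRV]
Fix $\lambda\in(0,\frac12]$. The \emph{tilted PRV} of $(P,Q)$ is the measure $m$ on $\R$ given by $m(\{y\})=e^{-\lambda y}\Pr[Y=y]$. Equivalently, each output with $P(\omega)Q(\omega)>0$ places mass $Q(\omega)^{1-\lambda}P(\omega)^\lambda$ at its loss.
\end{definition}

The total mass is at most $1$ by H\"older's inequality. Since $Q$ and $P$ have mass $1$,
\begin{equation}\label{eqn:moments}
\int e^{\lambda y}\,dm\le1\qquad\text{and}\qquad\int e^{-(1-\lambda)y}\,dm\le1.
\end{equation}
The measure $m$ determines the law of $Y$, so $\dna$ and $\dad$ depend only on the tilted PRVs $m_{i,a}$.

\begin{lemma}\label{lem:kernel}
Let $\kappa(x)=\min\{e^{\lambda x},e^{-(1-\lambda)x}\}$. If a strategy chooses $a_i$ as a function of the earlier losses $y_1,\dots,y_{i-1}$, its privacy curve satisfies
\[
1-\delta(\eps)=e^{\lambda\eps}\sum_{y_1,\dots,y_k}\kappa(y_1+\dots+y_k-\eps)\prod_{i=1}^km_{i,a_i}(\{y_i\}).
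\]
For a record, this is $e^{\lambda\eps}\int\kappa(y-\eps)\,dm_\ba$, where $m_\ba=m_{1,a_1}*\dots*m_{k,a_k}$.
\end{lemma}
\begin{proof}
For $p,q>0$ we have $\min\{q,e^\eps p\}=e^{\lambda\eps}q^{1-\lambda}p^\lambda\kappa(\log(q/p)-\eps)$. Apply this to each transcript in~\eqref{eqn:curve}. Transcripts with $pq=0$ contribute nothing.
\end{proof}

All our lower bounds use $\lambda=\frac12$, so that $\kappa(x)=e^{-|x|/2}$. The next lemma lets us specify a mechanism by its tilted PRVs.

\begin{lemma}\label{lem:realize}
Let $\lambda=\frac12$. Any finite family of finitely supported nonnegative measures $m_a$ satisfying~\eqref{eqn:moments} is the family of tilted PRVs of a mechanism. We may take $P_a$ to be the same for all $a$, with a number of outputs linear in the total number of atoms and inputs.
\end{lemma}
\begin{proof}
For each atom $y$ create an output with $P_a(y)=e^{-y/2}m_a(\{y\})$ and $Q_a(y)=e^{y/2}m_a(\{y\})$. Put the remaining masses of $P_a$ and $Q_a$ on two separate outputs. To get a common $P$, represent each $P_a$ by a partition of $[0,1]$ into intervals, and pass to the common refinement. Split the $Q_a$-mass of each interval in proportion to length, and keep the extra output of $Q_a$. Likelihood ratios do not change.
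\end{proof}

Our reductions produce real probabilities which can be computed to the required precision in polynomial time. Rounding every distribution within total variation distance $\xi$ changes the privacy curve of every strategy by at most $(1+e^\eps)k\xi$. We round before taking the common refinement, with $k\xi$ far below the gap of the reduction, and analyze the unrounded tables.

\section{Numerical composition without a worst-case pair}

We now describe the algorithm for $\dna$. Fix $\eps\ge0$ and $0<\eta\le\frac12$, and set
\[
\lambda=\frac1{2+\eps},\qquad U=\frac1{\lambda\eta},\qquad J=\lceil\log_2U\rceil.
\]
Since $e^{\lambda\eps}\le e$, it suffices to minimize $I(\ba)=\int\kappa(y-\eps)\,dm_\ba$ up to error $O(\eta)$.

The Fourier transform $\hat\kappa(t)=\int\kappa(x)e^{-itx}dx$ equals $1/q(t)$, where
\[
q(t)=(\lambda-it)(1-\lambda+it)=\lambda(1-\lambda)+t^2-i(1-2\lambda)t.
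\]
Note that $1/q=\int_0^\infty e^{-sq}ds$. Also $e^{-sq(t)}$ is the transform of a function $G_s\ge0$, namely $e^{-s\lambda(1-\lambda)}$ times the Gaussian density with mean $-(1-2\lambda)s$ and variance $2s$. Hence $\kappa=\int_0^\infty G_s\,ds$. Let $s_j=2^j\eta^2$ for $0\le j\le J$, and $s_{J+1}=\infty$. Then $\eta/\lambda\le s_J\le2\eta/\lambda$. Define the pieces
\[
\kappa_j=\int_{s_j}^{s_{j+1}}G_s\,ds,\qquad \hat\kappa_j(t)=\frac{e^{-s_jq(t)}-e^{-s_{j+1}q(t)}}{q(t)},
\]
where the second exponential is $0$ for $j=J$. We wrap $\kappa_j$ around a circle of length $L_j\in[\ell_j,2\ell_j]$ and keep $2D_j+1$ Fourier coefficients, where
\[
\ell_j=\frac{2Js_j}{\eta}\quad(j<J),\qquad \ell_J=\eps+\frac{\log U}{\lambda},\qquad D_j=\left\lceil\ell_j\sqrt{\frac{2\log U}{s_j}}\right\rceil.
\]
With $\phi_\ba(t)=\int e^{ity}dm_\ba$ and $t_{j,l}=2\pi l/L_j$, this gives the real-valued estimate
\begin{equation}\label{eqn:T}
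T_L(\ba)=\sum_{j=0}^J\frac1{L_j}\sum_{|l|\le D_j}\hat\kappa_j(t_{j,l})\,e^{-it_{j,l}\eps}\,\phi_\ba(t_{j,l}).
\end{equation}
We have $\sum_{j<J}D_j=O(J+J\sqrt{s_J\log U}/\eta)$ and $\ell_J\le2\log(U)/\lambda$. So the number of terms in~\eqref{eqn:T} is
\[
D=O\bigl(\sqrt U\log^{3/2}U\bigr).
\]
The \emph{sketch} of a record, or of a prefix of a record, is the vector of its $D$ values $\phi_\ba(t_{j,l})$. Appending an input multiplies each coordinate by a number of modulus at most $1$. Let $\xi=U^{-C_0}$ for a large absolute constant $C_0$.

\begin{algorithm}[h]
\KwIn{Mechanisms $\cM_1,\dots,\cM_k$, parameters $\eps,\eta$}
\KwOut{An estimate of $\dna(\eps)$ and a nearly worst record}
\For{each $L=(L_0,\dots,L_J)$ in a grid of spacing $\xi$ in $\prod_j[\ell_j,2\ell_j]$}{
 Start a list containing the empty prefix\;
 \For{$i=1$ to $k$}{
  Replace each prefix by its extensions with every input of $\cM_i$\;
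  Divide $\mathbb C^D=\R^{2D}$ into cubes of side $\xi/k$, and keep one prefix for each cube containing a sketch\;
 }
 Evaluate $T_L$ on the records in the list\;
}
Return $1-e^{\lambda\eps}T_L(\ba)$ and $\ba$, for the smallest value $T_L(\ba)$ found\;
\caption{\textsf{WorstRecord}: Tight non-adaptive composition}
\label{alg:main}
\end{algorithm}

\section{Error analysis}

For a given $L$, the estimate $T_L$ may be far too large on some records. The next lemma shows that it is never much too small, and that every record has a good $L$.

\begin{lemma}\label{lem:onesided}
For every record $\ba$, we have $T_L(\ba)\ge I(\ba)-2\eta$ for all $L$ in the grid, and $T_L(\ba)\le I(\ba)+5\eta$ for some $L$ in the grid.
\end{lemma}
\begin{proof}
Write $m=m_\ba$. It has mass at most $1$ and satisfies~\eqref{eqn:moments}. The omitted piece of the kernel obeys
\[
0\le\kappa-\sum_j\kappa_j\le\int_0^{\eta^2}(4\pi s)^{-1/2}ds\le\eta.
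\]
Next, $|\hat\kappa_j(t)|\le e^{-s_jt^2}/t^2$ and $t_{j,D_j}\ge\sqrt{2\log(U)/s_j}$. So extending the inner sums of~\eqref{eqn:T} to all $l\in\Z$ changes $T_L$ by at most
\[
\sum_j\frac1\pi\int_{t_{j,D_j}}^\infty\frac{e^{-s_jt^2}}{t^2}dt\le\sum_j\frac{\sqrt{s_j}}{\pi\sqrt2\,U^2}\le\frac{\sqrt{s_J}}{U^2}\le\eta.
\]
By Poisson summation, the extended sum equals
\[
\sum_j\left(\int\kappa_j(y-\eps)\,dm+w_j(L_j)\right),\qquad w_j(L)=\int\sum_{b\in\Z\setminus\{0\}}\kappa_j(y-\eps+bL)\,dm.
\]
The wrap-around terms $w_j$ are nonnegative, which proves the first claim.

Let $j<J$ and let $L$ be uniform in $[\ell_j,2\ell_j]$. For every $x$,
\[
\E_L\sum_{b\ne0}\kappa_j(x+bL)=\frac1{\ell_j}\int\kappa_j(x+v)\sum_{b:\ v/b\in[\ell_j,2\ell_j]}\frac1{|b|}\,dv\le\frac2{\ell_j}\int\kappa_j\le\frac{2s_j}{\ell_j}=\frac\eta J.
\]
Here we used that the reciprocals of the integers in an interval $[u,2u]$, $u>0$, sum to at most $2$. So some $L_j$ has $w_j(L_j)\le\eta/J$. For $j=J$, bound $\kappa_J(x)$ by $e^{-(1-\lambda)x}$ when $b>0$ and by $e^{\lambda x}$ when $b<0$. By~\eqref{eqn:moments} and the choice of $\ell_J$, we get $w_J(L_J)\le2\sum_{b\ge1}U^{-b}\le2\eta$. Thus some real vector $L$ has $T_L(\ba)\le I(\ba)+4\eta$.

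It remains to move $L$ to the grid. We have $|\hat\kappa_j|\le\int\kappa\le2/\lambda$ and $|\hat\kappa_j'|\le\int|x|\kappa\le2/\lambda^2$. By~\eqref{eqn:moments}, $|\phi_\ba'|\le\int|y|\,dm\le2/\lambda$. Also $L_j\ge\eta$, and $D,\eps\le\poly(U)$. So all partial derivatives of~\eqref{eqn:T} in $L$ are at most $\poly(U)$. For large $C_0$ the move costs at most $\eta$.
\end{proof}

\begin{lemma}\label{lem:list}
For every $L$ and every record $\ba$, the final list contains a record $\ba'$ with $T_L(\ba')\le T_L(\ba)+\eta$.
\end{lemma}
\begin{proof}
We claim that after step $i$ the list has a prefix whose sketch is within $2i\xi/k$ of the sketch of $(a_1,\dots,a_i)$ in every coordinate. Appending $a_{i+1}$ to both does not increase the distance. Passing to the representative of the cube adds at most $\sqrt2\,\xi/k$. This proves the claim by induction, with room to compute the sketches to only $O(\log(kU))$ bits. Finally, $T_L$ is a linear form in the sketch whose coefficients have total size $\poly(U)$.
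\end{proof}

\begin{theorem}\label{thm:upper}
Given $k$ mechanisms, $\eps\ge0$ and $0<\eta\le\frac12$, let $U=(2+\eps)/\eta$. A deterministic algorithm computes $\dna(\eps)$ up to error $\eta$, and a record which attains it up to error $\eta$, in time
\[
\poly(n)\cdot(kU)^{O(\sqrt U\log^{3/2}U)}.
\]
\end{theorem}
\begin{proof}
By the two lemmas, the value $T$ and record $\ba$ chosen by Algorithm~\ref{alg:main} satisfy $I(\ba)-2\eta\le T\le\min I+6\eta$. Both errors in $\delta$ are therefore at most $8e\eta$, and we rescale $\eta$. There are $U^{O(J)}$ grid points, and each list has size $(3k/\xi)^{O(D)}$.
\end{proof}

\begin{remark}
Suppose that inputs have nonnegative integer costs, and only records of total cost at most $\Delta$ are allowed. This models a bound on the $\ell_1$ or squared $\ell_2$ sensitivity of an integer query. Keeping one list for each total cost handles it, with an extra factor $\Delta+1$ in the running time.
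\end{remark}

\section{Hardness of non-adaptive composition}

ETH states that 3SAT on $v$ variables cannot be solved in time $2^{o(v)}$. The following standard fact combines the quasi-linear PCP theorem~\cite{Din07}, the linear-size reductions of~\cite{PY91} and the sparsification lemma~\cite{IPZ01}.

\begin{proposition}\label{prop:maxcut}
There are constants $d,C,\gamma>0$ for which the following problem is NP-hard and, under ETH, cannot be solved in time $\exp(N/\log^CN)$. Given a multigraph $G$ with $N$ vertices and degrees between $1$ and $d$, and a number $b$, distinguish $\mc(G)\ge b$ from $\mc(G)\le(1-\gamma)b$.
\end{proposition}

Such graphs have $N/4\le\mc(G)\le dN/2$, so we may assume $b\ge N/4$. In this section $O(\cdot)$ hides constants depending only on $d$, until $\tau$ is fixed.

\paragraph{The mechanism} Number the vertices $1,\dots,N$ and the edges $1,\dots,|E|$, and orient the edges. Give edge $e$ the three sites $j_e-1,j_e,j_e+1$, where $j_e=N+3e-1$. Let $S_u$ consist of the site $u$ and the sites of the edges at $u$, so $|S_u|\le3d+1$. Let $H=N+3|E|+1$. Choose a mesh size $0<h\le1/H$, and put $r=e^{-h/2}$.

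We describe a measure $m$ on $h\Z$ by $\hat m(\theta)=\sum_jm(\{hj\})e^{ij\theta}$. Write
\[
\avg f=\frac1{2\pi}\int_{-\pi}^{\pi}f(\theta)\,\frac{1-r^2}{1-2r\cos\theta+r^2}\,d\theta.
\]
The weight is the Poisson kernel, so $\avg{e^{ij\theta}}=r^{|j|}=\kappa(hj)$. By Lemma~\ref{lem:kernel}, a record satisfies
\begin{equation}\label{eqn:poisson}
1-\delta(0)=\Bigl\langle\prod_i\hat m_{a_i}\Bigr\rangle.
\end{equation}

Let $\rho,\tau>0$ be small, and let $\bar t=3(3d+1)$. Define
\begin{gather*}
g_j=\cos j\theta-\cosh(hj/2),\qquad C_u=\sum_{j\in S_u}g_j,\qquad \bar C=\frac1N\sum_uC_u,\qquad w=e^{\rho(\bar C+\bar tg_H)},\\
t_u=\bar t-\frac{\avg{w(C_u-\bar C)}}{\avg{wg_H}},\qquad F_u=C_u+t_ug_H,\qquad B_u=(1-2r\cos\theta+r^2)\sum_{e\ni u}\pm\sin j_e\theta.
\end{gather*}
The sign is $+$ if $u$ is the head of $e$, and $-$ otherwise.

We have $-3\le g_j\le0$ for $j\le H$, so $\frac12\le w\le1$ for small $\rho$. Since $\avg{g_j}=-\sinh(hj/2)$, each ratio $\avg{wg_j}/\avg{wg_H}$ lies in $[0,2]$. Hence $|t_u-\bar t|\le2(3d+1)$ and $1\le t_u=O(1)$. The $t_u$ average to $\bar t$, and they were chosen so that
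\begin{equation}\label{eqn:balance}
w=\exp\Bigl(\frac\rho N\sum_uF_u\Bigr)\qquad\text{and}\qquad\avg{wF_u}\text{ does not depend on }u.
\end{equation}

The mechanism $\cM_G$ has the $2N$ inputs $(u,s)$, where $u$ is a vertex and $s=\pm1$, with
\[
\hat m_{u,s}=1+\frac\rho k\,(F_u+is\tau B_u).
\]
The Fourier coefficients of $iB_u$ are real, supported on $\pm S_u$, and at most $1$ in size. Those of $F_u$ equal $\frac12$ on $\pm S_u$. So $m_{u,s}\ge0$ when $\tau\le\frac14$ and $\rho$ is small. As Laurent polynomials in $e^{i\theta}$, both $F_u$ and $B_u$ vanish at $r$ and $1/r$. Thus~\eqref{eqn:moments} holds with equality. By Lemma~\ref{lem:realize}, $\cM_G$ exists and is $(1,0)$-DP. Before the common refinement its nonzero probabilities are $\Omega(\rho/k)$, so it is $(2,0)$-DP after rounding. Exchanging $P$ and $Q$ reflects $m_{u,s}$, which gives $m_{u,-s}$.

\begin{lemma}\label{lem:cut}
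For every $\gamma'>0$ there are $\rho_0,\tau,k_0>0$, depending only on $d$ and $\gamma'$, with the following property. Let $\rho\le\rho_0$, and let $k\ge k_0N/h$ be a multiple of $N$. Then the $k$-fold composition of $\cM_G$ satisfies
\[
\bigl|\dna(0)-1+\avg w-\alpha\,\mc(G)\bigr|\le\gamma'\alpha\,\mc(G),\qquad\text{where }\alpha=\frac{\rho^2\tau^2(1-r^4)}{N^2}.
\]
\end{lemma}
\begin{proof}
Fix a record, and let $x_{u,s}$ be the fraction of its entries equal to $(u,s)$. Put $y_u=x_{u,+}+x_{u,-}$ and $z_u=x_{u,+}-x_{u,-}$, and
\[
F=\sum_u\Bigl(y_u-\frac1N\Bigr)F_u,\qquad B=\sum_uz_uB_u,\qquad V=\sum_u\Bigl(y_u-\frac1N\Bigr)^2.
\]
For $\psi=\rho(F_u+is\tau B_u)$, both $1+\psi/k$ and $e^{\psi/k}$ have modulus at most $1$, and they differ by $O(\rho^2/k^2)$. So~\eqref{eqn:poisson} and~\eqref{eqn:balance} give
\[
1-\delta(0)=\avg{we^{\rho F}\cos(\rho\tau B)}+O(\rho^2/k).
\]
The functions $F$ and $B$ are $O(1)$, so pointwise
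\[
e^{\rho F}\cos(\rho\tau B)=1+\rho F+(1+O(\rho))\frac{\rho^2F^2}2-(1+O(\rho))\frac{\rho^2\tau^2B^2}2.
\]
Also $w=1+O(\rho)$, and $\avg{wF}=0$ by~\eqref{eqn:balance}. Therefore
\begin{equation}\label{eqn:forms}
\frac2{\rho^2}\bigl(\delta(0)-1+\avg w\bigr)=(1+O(\rho))\,\tau^2\avg{B^2}-(1+O(\rho))\avg{F^2}+O(1/k).
\end{equation}

We evaluate the two forms. The Poisson kernel is at least $(1-r^2)/4$, and the coefficient of $\cos u\theta$ in $F$ is $y_u-1/N$. By Parseval's identity,
\begin{equation}\label{eqn:penalty}
\avg{F^2}\ge(1-r^2)V/8.
\end{equation}
Next, $B=(1-2r\cos\theta+r^2)f$ with $f=\sum_{e=uv}\pm(z_u-z_v)\sin j_e\theta$. No sum or difference of two of the $j_e$ is $\pm1$, so $\int f^2\cos\theta\,d\theta=0$. Hence
\begin{equation}\label{eqn:reward}
\avg{B^2}=\frac{1-r^4}2\,\cE(z),\qquad\text{where }\cE(z)=\sum_{uv\in E}(z_u-z_v)^2.
\end{equation}
By convexity, the maximum of $\cE$ on the cube $[-1/N,1/N]^N$ is $X=4\,\mc(G)/N^2$.

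For the lower bound, use each vertex $k/N$ times, with the sign given by a maximum cut. Then $F=0$ and $\cE(z)=X$.

For the upper bound, let $z'$ be the point of the cube nearest to $z$. Since $|z_u|\le y_u$, we have $\|z-z'\|_2^2\le V$, and so $\cE(z-z')\le2dV$. This gives
\[
\cE(z)\le(1+\tau)\cE(z')+(1+1/\tau)\cE(z-z')\le(1+\tau)X+4dV/\tau.
\]
By~\eqref{eqn:reward}, the last term contributes $O(\tau)(1-r^2)V$ to~\eqref{eqn:forms}. For small $\tau$ and $\rho$, this is outweighed by~\eqref{eqn:penalty}.

So the maximum of~\eqref{eqn:forms} over records is $(1+O(\rho+\tau))\tau^2(1-r^4)X/2+O(1/k)$. Since $(1-r^4)X=\Theta(h/N)$, the lemma follows by taking $\rho_0,\tau$ small and then $k_0$ large.
\end{proof}

\begin{theorem}\label{thm:na}
Consider computing $\dna(0)$ up to error $\eta$ for a $(2,0)$-DP mechanism composed with itself $k=O(1/\eta)$ times. This is NP-hard with $k$ and $1/\eta$ given in unary. Under ETH, there is a constant $C$ such that it cannot be done in time $\poly(n,k)\exp(\eta^{-1/2}/\log^C(1/\eta))$.
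\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:cut} with $\gamma'=\gamma/4$, $\rho=\rho_0$, $h=1/H$ and $k=\Theta(N^2)$. In the two cases of Proposition~\ref{prop:maxcut}, the quantity $\dna(0)-1+\avg w$ is at least $(1-\gamma/4)\alpha b$ or at most $(1-3\gamma/4)\alpha b$. The gap is $\Omega(N^{-2})$, so some $\eta=\Theta(N^{-2})$ separates the cases. The numbers $\avg w$ and $t_u$ can be computed to any inverse polynomial accuracy by numerical integration.
\end{proof}

The reduction also limits composition theorems in general. Unless $\mathrm{NP}=\mathrm{coNP}$, no sound and efficiently checkable proof system has polynomial-size proofs of all bounds on $\dna(0)$ which hold with inverse polynomial slack. The next two corollaries are proved in Appendix~\ref{app:na}.

\begin{corollary}\label{cor:eps}
Fix $\eps>0$. Both hardness conclusions of Theorem~\ref{thm:na} hold for $\dna(\eps)$, for $k=O(1/\eta)$ copies of a pure DP mechanism composed with one randomized response. They also hold for the maximum over adding and removing a user.
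\end{corollary}

\begin{corollary}\label{cor:noise}
Given a noise distribution $\nu$ on $\Z$ as a table, and $k,\Delta,1/\eta$ in unary, consider adding i.i.d.\ noise from $\nu$ to $k$ counts. Suppose that a user can change the counts by any vector in $\{-\Delta,\dots,\Delta\}^k$. It is NP-hard to compute $\delta(0)$ for this mechanism up to error $\eta$.
\end{corollary}

\section{Hardness of adaptive composition}

A \emph{public-coin verifier} is a Turing machine in which some transitions are chosen by a fair coin, and others by a prover who sees the whole history. It verifies a language $\cL$ if some prover makes it accept with probability $1$ when $x\in\cL$, and no prover makes it accept with probability above $\frac12$ when $x\notin\cL$.

\begin{proposition}[\cite{Sha92,GKR15}]\label{prop:ip}
Every language in PSPACE has a public-coin verifier running in polynomial time. Every language in P has a public-coin verifier running in polynomial time and logarithmic work space.
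\end{proposition}

We use the second statement after padding. If $\cL$ is decidable in time $2^{O(s)}$, where $s=s(|x|)\ge|x|$ is a polynomial, pad $x$ to length $2^s$ and store the position of the input head in a counter. This gives a one-tape verifier for $\cL$ with space $O(s)$ and time $2^{O(s)}$.

\begin{definition}[Target game]
A \emph{target game} has a modulus $W$, a target $z\in\{0,\dots,W-1\}$ and a list of moves. Each move is a distribution on $\Z_W$, given by its nonzero entries. In each round the player passes or picks any move, and a sample from the move is added to a counter which starts at $0$. The player sees earlier outcomes and may use randomness. It wins if the counter ends at $z$.
\end{definition}

\begin{lemma}\label{lem:game}
Suppose that a one-tape verifier for $\cL$ uses space $s\ge|x|$ and time $T$ on $x$. In time $\poly(s,\log T)$ we can construct an integer $K=T+O(s)$ with $K\ge4$, and a target game with $W=(K2^s)^{O(1)}$, such that for $k=2K$:
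\begin{itemize}
\item if $x\in\cL$, the player can reach $z$ within $K$ rounds with probability $1$;
\item if $x\notin\cL$, every $k$-round strategy loses with probability at least $1/(64k^2)$.
\end{itemize}
\end{lemma}
\begin{proof}
Describe a configuration by a vector in $\{0,1\}^d$ with $d=O(s)$. There is one coordinate for each pair (cell, symbol) and one for each pair (head position, state). Let $c_0$ be the initial configuration. We may assume that there is a unique accepting configuration $c_*$.

An \emph{instruction} is a transition at a given head position, including the prover's choice if there is one. It consists of three $0/1$ vectors $\pre,\post_0,\post_1$. It is \emph{enabled} at $c$ if $c\ge\pre$, and it takes $c$ to $c-\pre+\post_b$ for a random bit $b$. If no coin is used, $\post_0=\post_1$.

Let $\enc(c)=\sum_{p=0}^{d-1}c_p3^p$ and $\gamma=1/(4k)$. We first define a game on $\Z^4$ with start $(\enc(c_0),0,0,-1)$ and target $0$. It has three kinds of moves.
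\begin{itemize}
\item \emph{Instruction.} With probability $1-\gamma$, add $(\enc(\post_b-\pre),0,0,0)$ for a random bit $b$. With probability $\gamma$ the move is \emph{audited}, and adds $(-\enc(\pre),\,1-2^d,\,-d,\,1)$.
\item \emph{Erase$(p,\sigma)$}, for $0\le p<d$ and $\sigma\in\{0,1\}$. Add $(-\sigma3^p,2^p,1,0)$.
\item \emph{Accept.} Add $(-\enc(c_*),0,0,1)$.
\end{itemize}
Within $k$ rounds all coordinates stay below $B=2k3^d$ in absolute value. On such vectors, $\sum_{i=0}^3v_iB^i$ is divisible by $W=B^4$ only if $v=0$. This linear map, followed by a translation, gives an equivalent target game on $\Z_W$.

Let $c\in\Z^d$ be $c_0$ plus the changes made by the instruction moves so far. The change is $\post_b-\pre$ normally, and $-\pre$ for an audit.

Suppose $x\in\cL$. The player follows the honest prover. If it reaches $c_*$, it plays Accept. If it is audited first, then $c\in\{0,1\}^d$, and it plays Erase$(p,c_p)$ for each $p$. It reaches $0$ within $K=T+d+4$ rounds.

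Suppose $x\notin\cL$. By the fourth coordinate, a winning play is of one of two types.
\begin{enumerate}
\item It has no audit and one Accept. By the third coordinate it has no Erase, so $\enc(c)=\enc(c_*)$.
\item It has one audit and no Accept. Then it has $d$ Erase moves whose powers $2^p$ sum to $2^d-1$. A sum of $d$ powers of two with a repetition has fewer than $d$ binary ones, so each $p$ occurs once. Hence $\enc(c)=\enc(\sigma)$ for some $\sigma\in\{0,1\}^d$.
\end{enumerate}
Call the play \emph{legal} until the first audit or the first choice of an instruction which is not enabled. There are four cases.
\begin{itemize}
\item[$E_1$:] Legality ends with an audit of an enabled instruction. This has probability at most $k\gamma=\frac14$.
\item[$E_2$:] The play stays legal and ends with $c=c_*$. With audits switched off, the legal part of the play defines a randomized prover, and $E_2$ implies that the verifier accepts. So $\Pr[E_2]\le\frac12$.
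\item[$E_3$:] The play stays legal and ends with $c\ne c_*$. Then the player loses.
\item[$E_4$:] Legality ends with the choice of an instruction which is not enabled.
\end{itemize}
In case $E_4$, that instruction is audited with probability $\gamma$. Then $c\in\{-1,0,1\}^d$ has a negative entry. For every $\sigma\in\{0,1\}^d$, the vector $c-\sigma$ is nonzero with entries of size at most $2$, so $\enc(c)\ne\enc(\sigma)$. The player therefore loses unless it plays another instruction. If it does, a second audit occurs with probability $\gamma$, and again it loses. Altogether it loses with probability at least $\Pr[E_3]+\gamma^2\Pr[E_4]\ge\gamma^2/4$.
\end{proof}

The key lemma turns any target game into the self-composition of one mechanism.

\begin{lemma}\label{lem:embed}
Given a target game, $K\ge4$ and $k=2K$, there are a mechanism $\cM$ and a number $\delta^*$ such that the $k$-fold composition of $\cM$ satisfies:
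\begin{itemize}
\item if the player can reach $z$ within $K$ rounds with probability $1$, then $\dad(0)=\delta^*$;
\item if every $k$-round strategy loses with probability at least $p$, then $\dad(0)\le\delta^*-p/(64k^4W^2)$.
\end{itemize}
Both $\cM$ and $\delta^*$ can be computed to $b$ bits in time polynomial in $b$, $\log k$ and the size of the game.
\end{lemma}
\begin{proof}
Let $J=\lceil\log_2(K+1)\rceil$, and set
\[
R=2^JW,\qquad\theta=\frac1{(k+1)R},\qquad h=2\theta\tan(\theta R),\qquad\alpha=\frac{e^{-hR/2}}{\cos\theta R},\qquad\beta=e^{-hR}\cos\theta R.
\]
Then $(K+1)W\le R\le kW$, so $\theta\ge1/(2k^2W)$. Also $hR\le3/k^2$. Since $k\ge8$, it follows that $\alpha\ge\frac12$ and $\beta^k\ge(1-4/k^2)^k\ge\frac12$.

\emph{The inputs.} Each input $a$ is described by an integer random variable $X_a$ with $|X_a|\le R$.
\begin{itemize}
\item For each move of the game, sample its outcome $g\in\{0,\dots,W-1\}$. Let $X_a$ be $g$ or $g-W$, with probabilities proportional to $\sin\theta(W-g)$ and $\sin\theta g$ respectively.
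\item For each $0\le j\le J$, there is an input with $X_a=\pm2^jW$, with a fair sign.
\item There is an idle input with $X_a=0$.
\end{itemize}
In every case $\E\sin\theta X_a=0$. So $\phi_a=\E e^{i\theta X_a}$ is real and lies in $[\cos\theta R,1]$. Let $m_a$ be $\beta/\phi_a$ times the law of $h(X_a-z/k)$. It has mass at most $e^{-hR}$ and is supported on $[-2hR,2hR]$, so it satisfies~\eqref{eqn:moments}. Lemma~\ref{lem:realize} gives the mechanism $\cM$.

\emph{An invariant.} By the recursion in Proposition~\ref{prop:recursion}, it suffices to consider strategies which depend on the earlier losses. Run such a strategy with samples $X_1,\dots,X_k$, where $X_i$ has the law of $X_{a_i}$ given the past. Put $S=\sum_iX_i$ and $\Pi=\prod_i\phi_{a_i}^{-1}\ge1$. By Lemma~\ref{lem:kernel},
\begin{equation}\label{eqn:value}
1-\delta(0)=\beta^k\,\E\bigl[\Pi\,e^{-h|S-z|/2}\bigr].
\end{equation}
The partial products of $e^{i\theta X_j}/\phi_{a_j}$ form a martingale with mean $1$. So, whatever the strategy,
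\begin{equation}\label{eqn:invariant}
\E\bigl[\Pi\cos\theta(S-z)\bigr]=\cos\theta z.
\end{equation}

\emph{The cosine below the kernel.} On $[0,1/\theta]$, the function $f(u)=-hu/2-\log\cos\theta u$ has $f(R)=\log\alpha$, $f'(R)=0$ and $f''\ge\theta^2$. Thus $e^{-hu/2}\ge\alpha\cos(\theta u)\,(1+\theta^2(u-R)^2/2)$. Since $\cos\theta u\ge\frac12$, every integer $u$ in this range satisfies
\[
e^{-hu/2}\ge\alpha\cos\theta u+\frac{\alpha\theta^2}4\,\one[u\ne R],
\]
with equality at $u=R$. We apply this to $u=|S-z|\le(k+1)R=1/\theta$. Let $\delta^*=1-\beta^k\alpha\cos\theta z$. Then~\eqref{eqn:value} and~\eqref{eqn:invariant} give
\begin{equation}\label{eqn:gap}
\delta(0)\le\delta^*-\frac{\theta^2}{16}\Pr\bigl[|S-z|\ne R\bigr],
\end{equation}
with equality when the probability is zero.

\emph{The two cases.} Modulo $W$, the strategy is a randomized strategy for the game, in which the additional inputs are passes. Since $W$ divides $R$, the event $|S-z|=R$ implies a win. With~\eqref{eqn:gap}, this proves the second claim.

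For the first claim, follow the winning strategy until the partial sum $S'$ is congruent to $z$. Then $|S'-z|\le(K+1)W\le R$, so $v=(S'-z+R)/W$ is an integer in $[0,2^{J+1}]$. While $v$ is not an endpoint of this interval, play $\pm2^jW$, where $2^j$ is the largest power of two dividing $v$. This keeps $v$ in the interval and makes it divisible by $2^{j+1}$. After at most $J+1\le K$ such steps $v$ is an endpoint, and we idle from then on. Thus $|S-z|=R$ with probability $1$.
\end{proof}

\begin{theorem}\label{thm:ad}
Consider the $k$-fold adaptive composition of a mechanism with itself.
\begin{enumerate}
\item Deciding whether $\dad(0)$ is at least a given rational number is EXP-complete for binary $k$, and PSPACE-complete for unary $k$. Hardness holds even when $\dad(0)$ is promised to differ from the threshold by at least $2^{-b}$, with $b$ given in unary.
\item There is an absolute constant $c>0$ such that no deterministic algorithm computes $\dad(0)$ up to error $\eta$ in time $(k/\eta)^c\,\poly(n)$, even when $k\le1/\eta$.
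\end{enumerate}
\end{theorem}
\begin{proof}
Membership in the two classes follows from Proposition~\ref{prop:recursion}. Lemmas~\ref{lem:game} and~\ref{lem:embed} turn a verifier with space $s$ and time $T$ into a table of size $\poly(s,\log T)$, with $k=O(T+s)$ and gap $(k2^s)^{-O(1)}$. We place the threshold near the middle of the gap. The polynomial-time verifiers of Proposition~\ref{prop:ip} give PSPACE-hardness with polynomial $k$. The padded verifiers give EXP-hardness with polynomial $\log k$.

For the second part, the time hierarchy theorem gives a language $\cL$ decidable in time $2^{2|x|}$ but not in time $O(2^{|x|})$. Its padded verifier gives instances with $n=\poly(|x|)$, $k\le1/\eta$ and $k/\eta\le2^{C|x|}$ for an absolute constant $C$. An algorithm with $c=1/(2C)$ would decide $\cL$ in time $2^{|x|/2}\poly(|x|)$, which is a contradiction. Using random access machines in place of Turing machines only changes $c$.
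\end{proof}

\appendix

\section{Missing Proofs for Non-adaptive Composition}\label{app:na}

\begin{proof}[Proof of Corollary~\ref{cor:eps}]
Use $\cM_G$ with $\rho=\rho_0$, $h=\eps/(H\log N)$ and $k=\Theta(N/h)$, for large $N$. Compose it with randomized response of parameter $\eps$, whose loss is $\pm\eps$. If a record has curve $\delta$ before this last step, the final curve at $\eps$ is
\[
\frac{e^\eps}{1+e^\eps}\,\delta(0)+\frac1{1+e^\eps}\,\delta(2\eps).
\]
Each copy of $\cM_G$ has loss at most $\eps/\log N$. For small $\rho_0$, the loss is nonzero with probability at most $1/k$. A total loss above $2\eps$ needs at least $\lceil\log N\rceil$ nonzero terms, so $\delta(2\eps)\le1/\lceil\log N\rceil!=N^{-\omega(1)}$. By Lemma~\ref{lem:cut}, the gap is $\Omega(h/N)=\Omega(1/(N^2\log N))$, and we conclude as in Theorem~\ref{thm:na}. Exchanging $P$ and $Q$ only permutes the tilted PRVs, so both directions have the same curve.
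\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
Use $\cM_G$ with $\rho=\rho_0/N$, $h=1/H$ and $k=\Theta(N^2)$. By Lemma~\ref{lem:cut}, the gap is $\Omega(N^{-4})$. Number the inputs $a=1,\dots,\Delta$, where $\Delta=2N$. Let $\pi_0=\min_am_a(\{0\})=1-O(\rho/k)$, and let $m_a'$ be $m_a$ with mass $\pi_0$ removed from $0$. Each $m_a'$ has mass $O(\rho/k)$.

We build a measure on $\Z$ from blocks which are more than $2\Delta$ apart. One block spreads mass $\pi_0$ evenly over $\ell$ consecutive integers. For each $a$ and each atom $y$ of $m_a'$, of mass $g$, there is a block of two points at distance $a$. The left point has mass $ge^{y/2}$ and the right point has mass $ge^{-y/2}$. The total mass is $Z=1+O(N\rho/k)$, so $Z^k=\Theta(1)$. Let $\nu$ be this measure divided by $Z$.

Compare $\nu$ with its shift by $a\in\{1,\dots,\Delta\}$. The long block contributes tilted mass $\pi_0(1-a/\ell)/Z$ at loss $0$. A two-point block meets its shift only if its points are at distance $a$. In that case it contributes $g/Z$ at loss $y$. So the tilted PRV is $m_a/Z$, except that mass at most $\Delta/(\ell Z)$ is missing at $0$. The shift by $-a$ gives the reflected measure, which corresponds to another input of $\cM_G$. A zero shift never helps, since discarding an output cannot increase total variation distance.

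By Lemma~\ref{lem:kernel}, the value $Z^k(1-\delta(0))$ for the noisy counts is within $k\Delta/\ell$ of $1-\dna(0)$ for $\cM_G$. Taking $\ell=N^8$ makes this difference negligible compared with the gap.
\end{proof}

\section{The Size of Composable Summaries}

An \emph{$\eta$-labelling} assigns a bit string to every finite mechanism, in such a way that the labels of any two mechanisms determine $\dna(0)$ of their composition up to error $\eta$. No efficiency is required.

\begin{theorem}\label{thm:labels}
As $\eta\to0$, the least possible maximum length of a label in an $\eta$-labelling is $2^{\Theta(\eta^{-1/2})}$ bits.
\end{theorem}
\begin{proof}
For the lower bound, let $N$ be even, $h=1/(3N)$ and $r=e^{-h/2}$. Identify measures on $h\Z$ with functions on $\Z$. Let $f_j=(1+r^2)\one_j-r\one_{j-1}-r\one_{j+1}$. A direct calculation gives
\begin{equation}\label{eqn:local}
\sum_if_j(i)\,r^{\pm i}=0\qquad\text{and}\qquad\sum_if_j(i)\,r^{|i-l|}=(1-r^2)\,\one[l=j].
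\end{equation}
For $s\in\{\pm1\}^N$ define
\[
m_s=\frac1{12N}\Bigl(2\cdot\one_{\{1,\dots,3N\}}+\sum_{e=1}^Ns_ef_{3e-1}\Bigr).
\]
This is nonnegative. By~\eqref{eqn:local}, both integrals in~\eqref{eqn:moments} are at most $e^{1/2}/2<1$.

Compose $m_s$ with the reflection of $m_{-t}$, where $s$ and $t$ both have sum zero. By Lemma~\ref{lem:kernel} and~\eqref{eqn:local},
\[
\delta(0)=1-\sum_{i,l}m_s(i)\,m_{-t}(l)\,r^{|i-l|}=c_N+\frac{1-r^4}{144N^2}\,s\cdot t,
\]
where $c_N$ depends only on $N$. There is a set $\mathcal C$ of $2^{\Omega(N)}$ such vectors with $s\cdot t\le N/2$ for all $s\ne t$. For instance, take the vectors $(v,-v)$ with $v$ in a Gilbert--Varshamov code of relative distance $\frac14$.

For each nonempty $\mathcal F\subseteq\mathcal C$, let $\cM_{\mathcal F}$ have the tilted PRVs $m_s$, $s\in\mathcal F$. Suppose $t\in\mathcal F\setminus\mathcal F'$, and compose $\cM_{\mathcal F}$ and $\cM_{\mathcal F'}$ with the reflection of $m_{-t}$. Since $1-r^4\ge h$, the two values of $\dna(0)$ differ by at least $1/(864N^2)$. If this exceeds $2\eta$, all $2^{|\mathcal C|}-1$ mechanisms need different labels. Taking $N=\Theta(\eta^{-1/2})$ proves the lower bound.

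For the upper bound, associate with $(P,Q)$ the convex set $K\subseteq[0,1]^2$ of all points $(\E_P\varphi,\E_Q\varphi)$ with $0\le\varphi\le1$. For any other pair $(P',Q')$,
\[
\delta(P\times P'\,\|\,Q\times Q')(0)=\sum_{\omega'}\max_{(p,q)\in K}\bigl(qQ'(\omega')-pP'(\omega')\bigr).
\]
So moving $K$ by $\xi$ in Hausdorff distance changes this value by at most $2\xi$. By Bronshtein's theorem~\cite{Bro76}, a $\xi$-separated family of convex subsets of the square has size $2^{O(\xi^{-1/2})}$. Fix a maximal such family among the sets which arise from pairs, with $\xi=\eta/4$. The label of a mechanism has one bit for each member of the family, saying whether it is within $\xi$ of one of the mechanism's pairs. Maximizing over the marked members of two labels gives $\dna(0)$ up to error $4\xi=\eta$.
\end{proof}

\end{document}
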